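# Critical Step-Size Exponent of the Fletcher–Reeves Method over the Fixed Point Set of an Averaged Mapping

Claude

*Autonomous unpublished manuscript*

**Abstract** The hybrid conjugate gradient method minimizes a smooth, strongly convex function over the fixed point set of a nonexpansive mapping. Its convergence theory requires conjugate parameters that tend to zero, which excludes the Fletcher–Reeves formula whenever the unconstrained minimizer is infeasible. We ask which step sizes make the method converge with this formula. We assume that the mapping is averaged, has bounded range, and is boundedly regular; the last condition is automatic in finite dimensions. Among the step sizes $\mu/(n+1)^p$, only the exponent $p=2$ works for all such problems. For $p=2$, the method converges strongly from any feasible point when $\mu$ is small enough, although the step sizes are summable. There is a single planar problem on which the method fails for every $p<2$, every $\mu>0$, and every initial point. By contrast, in explicit parameter ranges, the Polak–Ribière–Polyak, Hestenes–Stiefel, and Dai–Yuan formulas work precisely for $0<p\le1$, given a feasible initial point, a small $\mu$, and an infeasible unconstrained minimizer.

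**Keywords** convex optimization · fixed point set · averaged mapping · hybrid conjugate gradient method · Fletcher–Reeves formula

**Mathematics Subject Classification** 47H09 · 65K05 · 90C25 · 90C52

## 1 Introduction

Let $f$ be a smooth, strongly convex function on a real Hilbert space $H$, and let $T\colon H\to H$ be nonexpansive. We consider the problem

$$\text{minimize } f(x)\ \text{ subject to } x\in \mathrm{Fix}(T). \tag{1}$$

This formulation is useful when $T$ is easy to evaluate but the projection onto $\mathrm{Fix}(T)$ is not.

The basic algorithm for (1) is Yamada's hybrid steepest descent method [16]. Iiduka and Yamada [10] added a conjugate gradient direction and obtained the *hybrid conjugate gradient method* (HCGM),

$$x_{n+1}:=T(x_n+\lambda_nd_n),\qquad d_{n+1}:=-\nabla f(x_{n+1})+\delta_nd_n. \tag{2}$$

The convergence theorems for HCGM and its three-term variants [7, 8, 10] assume that $\sum_n\lambda_n=\infty$ and $\delta_n\to0$.

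Iiduka [8, Subsection 3.2] examined (2) with the Fletcher–Reeves (FR) formula and with parametrized Polak–Ribière–Polyak (PRP), Hestenes–Stiefel (HS), and Dai–Yuan (DY) formulas. He showed that, for nonzero parameters, $\delta_n\to0$ forces the unconstrained minimizer of $f$ to be feasible. Thus the theory does not apply when the constraint matters. In his experiments, with $\lambda_n$ proportional to $(n+1)^{-1/2}$, FR was the only one of the four formulas that reached the solution.

Other analyses do not cover this situation. Unconstrained results such as [1, 4] rely on line searches and concern solutions at which the gradient vanishes. The methods in [9] apply the classical formulas to $I-T$ and do not optimize over the fixed points. The momentum methods in [11] use the projection onto the feasible set, and the constant-step hybrid method in [14] treats affine constraints. We know of no convergence theorem for (2) with the FR formula when the gradient at the solution is nonzero.

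We therefore ask: *which step sizes make the FR method converge?* A heuristic suggests an answer. If the gradients converge to a nonzero limit, the FR direction grows like $n$, so the effective step size is $n\lambda_n$. For $\lambda_n=\mu/(n+1)^p$, the usual conditions on the effective step size give $1<p\le2$.

Only the endpoint of this interval is correct. For averaged, boundedly regular mappings with bounded range, we prove the following.

- The FR method converges strongly from feasible points if $(n+1)^2\lambda_n$ is uniformly small and $\sum_nn\lambda_n=\infty$. It converges from all initial points if, in addition, the unconstrained minimizer lies outside the closed range of $T$ (Theorem 3.1).
- On one planar problem, it fails to converge to the solution for all $p<2$, all $\mu$, and all initial points. Even $\lambda_n=\mu\log(n+2)/(n+1)^2$ fails in this way on a suitable problem (Theorem 3.2).
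- In explicit parameter ranges, the other three methods converge from feasible points with small step sizes of the usual kind, provided that the unconstrained minimizer is infeasible (Theorem 3.3).

Section 2 collects preliminaries. Section 3 states the results and proves the convergence theorems. Section 4 constructs the counterexamples and revisits the experiments in [8]. Section 5 lists the remaining questions.

## 2 Mathematical Preliminaries

We write $\mathbb N:=\{0,1,2,\dots\}$. The metric projection onto a nonempty closed convex set $C$ is $P_C$, and $d(x,C):=\|x-P_C(x)\|$.

### 2.1 Averaged mappings

A mapping $T$ is *averaged* if $T=(1-\tau)I+\tau N$ for some $\tau\in(0,1)$ and some nonexpansive $N$. Its residual $r(x):=\|x-T(x)\|$ is 2-Lipschitz continuous, and

$$\|T(x)-z\|^2\le\|x-z\|^2-\frac{1-\tau}{\tau}r(x)^2\qquad(z\in\mathrm{Fix}(T)). \tag{3}$$

Firmly nonexpansive mappings, including projections and resolvents, are averaged. A finite composition of averaged mappings is averaged. If the factors have a common fixed point, the fixed points of the composition are exactly their common fixed points [2, Chapter 4].

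Following [3], we call $T$ *boundedly regular* if $d(x_n,\mathrm{Fix}(T))\to0$ for every bounded sequence with $r(x_n)\to0$. By compactness, this always holds in finite dimensions.

### 2.2 Lemmas on sequences

**Lemma 2.1** *Let $T$ be averaged with bounded range and $C:=\mathrm{Fix}(T)\neq\emptyset$. Let $(x_n)$ be bounded, and put $\varepsilon_n:=\|x_{n+1}-T(x_n)\|$.*

(i) *$\rho_J:=\sup_{x\in H}r(T^J(x))\to0$ as $J\to\infty$.*

(ii) *For $k\le n$,*
$$\|x_n-T^{n-k}(x_k)\|\le\sum_{j=k}^{n-1}\varepsilon_j,\qquad \|x_n-x_k\|\le\sum_{j=k}^{n-1}\varepsilon_j+2d(x_k,C).$$

(iii) *If $\varepsilon_n\to0$, then $r(x_n)\to0$.*

*Proof* The sequence $(r(T^j(x)))_j$ is nonincreasing. Summing (3) along $T(x),\dots,T^J(x)$ therefore gives $J\rho_J^2\le\frac{\tau}{1-\tau}(\operatorname{diam}T(H))^2$, which proves (i). The first inequality in (ii) follows from nonexpansivity. The second follows from $\|x_{j+1}-z\|\le\|x_j-z\|+\varepsilon_j$ with $z:=P_C(x_k)$. Finally, $r(x_n)\le\rho_J+2\sum_{j=n-J}^{n-1}\varepsilon_j$ for $n\ge J$, which proves (iii). □

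**Lemma 2.2** ([15]) *Let $a_n\ge0$, $t_n\in(0,1]$, and $\sum_nt_n=\infty$. If $a_{n+1}\le(1-t_n)a_n+o(t_n)$, then $a_n\to0$.*

## 3 Conjugate Gradient Formulas over the Fixed Point Set

**Problem 3.1** *Assume that*

(A1) *$T\colon H\to H$ is averaged, $T(H)$ is bounded, and $C:=\mathrm{Fix}(T)\ne\emptyset$;*

(A2) *$T$ is boundedly regular;*

(A3) *$f\colon H\to\mathbb R$ is $c$-strongly convex and has an $L$-Lipschitz continuous gradient.*

*Find the unique minimizer $x^\star$ of $f$ over $C$.*

We denote the minimizer of $f$ over $H$ by $\hat x$.

The iteration in [8, Equation (11)] uses $T=P_KNP_K$, where $K\supset\mathrm{Fix}(N)\neq\emptyset$ is bounded, closed, and convex. This mapping satisfies (A1), with $C=\mathrm{Fix}(N)$, when $N$ is averaged. An arbitrary nonexpansive $N$ can be replaced by $(I+N)/2$, a relaxation already permitted in [8, Algorithm 3.1]. Hence every finite-dimensional problem in [8] can be written as Problem 3.1.

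### 3.1 The Fletcher–Reeves method

**Algorithm 3.1** (HCGM [8, 10])

*Step 0.* Choose $x_0\in H$ and $(\lambda_n)\subset(0,\infty)$. Set $g_0:=\nabla f(x_0)$, $d_0:=-g_0$, and $n:=0$.

*Step 1.* Compute $x_{n+1}:=T(x_n+\lambda_nd_n)$ and $g_{n+1}:=\nabla f(x_{n+1})$.

*Step 2.* Compute $d_{n+1}:=-g_{n+1}+\delta_nd_n$, increase $n$ by one, and return to Step 1.

The FR formula is $\delta_n:=\|g_{n+1}\|^2/\|g_n\|^2$. As in [8], any formula for $\delta_n$ takes the value $0$ when its denominator vanishes. For all step sizes, we have $\|x_{n+1}-T(x_n)\|\le\lambda_n\|d_n\|$ and

$$\|g_n\|\le G:=\sup\{\|\nabla f(x)\|\colon x\in T(H)\cup\{x_0\}\}<\infty.$$

The following theorem is proved in Subsection 3.3.

**Theorem 3.1** *Assume (A1)–(A3), use the FR formula, and suppose that*

$$(n+1)^2\lambda_n\le\nu\le\frac1{20L}\quad(n\in\mathbb N),\qquad\sum_{n=0}^\infty(n+1)\lambda_n=\infty. \tag{4}$$

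*Then $(x_n)$ converges strongly to $x^\star$ in each of the following cases.*

(i) *$\liminf_n\|x_n-\hat x\|>0$. This holds for every $x_0$ if $\hat x\notin\overline{T(H)}$.*

(ii) *$\hat x\notin C$, $T^k(x_0)\ne\hat x$ for all $k\in\mathbb N$, and $\nu\le\nu_0$, where $\nu_0>0$ depends only on $T$, $f$, and $x_0$.*

(iii) *$\hat x\in C$ and $\nu\le c^4/(20L^5)$.*

*In particular, for every $x_0\in C$, the method converges strongly to $x^\star$ when $\nu$ is small enough.*

Subsection 4.2 shows that neither averagedness nor the hypothesis in (i) can be omitted. The next theorem, proved in Subsection 4.1, shows that the order $n^{-2}$ in (4) is sharp.

**Theorem 3.2** *Let $K$ be $\mathbb R^2$ or a closed disc about the origin of radius at least 2. There are a firmly nonexpansive $N\colon\mathbb R^2\to\mathbb R^2$ and a function $f$ with the following properties.*

(i) *$T:=P_KNP_K$ and $f$ satisfy (A1)–(A3), $C$ is a nondegenerate segment, and $\hat x\notin\overline{T(H)}$.*

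(ii) *For every $p<2$, $\mu>0$, and $x_0\in\mathbb R^2$, the FR method with $\lambda_n=\mu/(n+1)^p$ does not converge to $x^\star$.*

*Moreover, let $\alpha_n>0$ satisfy $n\log(\alpha_n/\alpha_{n+1})\to2$ and $n^2\alpha_n\to\infty$. Then $N$ can be chosen so that (i) holds and the method with $\lambda_n=\mu\alpha_n$ does not converge to $x^\star$ for any $\mu>0$ and $x_0$.*

Thus, on the same problem, the method finds the solution from no initial point if $p<2$, and from every initial point if $p=2$ and $\mu\le1/(20L)$.

Both proofs use a representation of the FR direction that goes back to Hestenes and Stiefel [6]. If $g_k=0$, then $d_k=0$ and $d_{k+1}=-g_{k+1}$. If $d_m=-g_m$ and $g_m,\dots,g_n\ne0$, induction gives

$$d_n=-\|g_n\|^2\sum_{k=m}^n\frac{g_k}{\|g_k\|^2}. \tag{5}$$

Put $B_n:=\sum_{k=m}^n\|g_n\|^2/\|g_k\|^2$, $\bar g_n:=-d_n/B_n$, $\sigma_n:=\lambda_nB_n$, and $\theta_n:=1/B_{n+1}$. Since $B_{n+1}=1+\delta_nB_n$, the method takes the following form as long as the gradients are nonzero:

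$$x_{n+1}=T(x_n-\sigma_n\bar g_n),\qquad\bar g_{n+1}=(1-\theta_n)\bar g_n+\theta_ng_{n+1}. \tag{6}$$

Also, $\|\bar g_n\|\le G$, and the Cauchy–Schwarz inequality gives

$$\|d_n\|\le\|g_n\|\sqrt{(n+1)B_n}. \tag{7}$$

### 3.2 The other conventional formulas

For $\kappa,\eta\ge0$, the formulas in [8, Equation (10)] are

$$\delta_n^{\rm PRP}:=\frac{\langle g_{n+1},g_{n+1}-(1+\kappa)g_n\rangle}{\|g_n\|^2},\qquad
\delta_n^{\rm DY}:=\frac{\|g_{n+1}\|^2}{\langle d_n,g_{n+1}-(1+\eta)g_n\rangle},$$

$$\delta_n^{\rm HS}:=\frac{\langle g_{n+1},g_{n+1}-(1+\kappa)g_n\rangle}{\langle d_n,g_{n+1}-(1+\eta)g_n\rangle}.$$

We consider the following parameter ranges, in each of which $|\delta^\star|<1$.

| Formula | Range | $\delta^\star$ | $s:=1/(1-\delta^\star)$ |
|---|---|---|---|
| PRP | $\kappa<1$ | $-\kappa$ | $1/(1+\kappa)$ |
| DY | $\eta>0$ | $1/(1+\eta)$ | $1+1/\eta$ |
| HS | $\eta>2\kappa$ | $-\kappa/(\eta-\kappa)$ | $1-\kappa/\eta$ |

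**Theorem 3.3** *Assume (A1)–(A3), $\hat x\notin C$, and $x_0\in C$. Use a formula and parameters from the table. Then there are $\bar\lambda,G'>0$ such that $\sup_n\|d_n\|\le G'$ whenever $\sup_n\lambda_n\le\bar\lambda$. If, in addition, $\lambda_n\to0$ and $\sum_n\lambda_n=\infty$, then $x_n\to x^\star$ strongly and $\delta_n\to\delta^\star$.*

*Proof* Regard $\delta=\delta_n$ and $d'=d_{n+1}$ as functions of $(g,g',d)=(g_n,g_{n+1},d_n)$, and put $E(g,d):=\|d+sg\|/\|g\|$. By homogeneity, we may take $\|g\|=1$.

First let $g'=g$. For PRP, $d'+sg=-\kappa(d+sg)$. For DY and HS,

$$\delta=\frac{1-s}{\langle d,g\rangle},\qquad d'+sg=\delta\,(d-\langle d,g\rangle g).$$

In these two cases, $E(g,d')\le|\delta|E(g,d)$, and $\delta\to\delta^\star$ as $E(g,d)\to0$. Moreover, $E(g,d')=0$ if $d=-g$.

Hence there are $q\in(0,1)$ and $R>0$, with $R=1$ for PRP, such that

$$E(g,d)\le R\ \Rightarrow\ E(g,d')\le qE(g,d),\qquad d=-g\ \Rightarrow\ E(g,d')\le qR,$$

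and the denominator of $\delta$ is bounded away from zero in both situations. Consequently, there are $D>0$ and $\bar\zeta\in(0,1/2)$ such that, in both situations, moving $g'$ a distance $\zeta\le\bar\zeta$ from $g$ changes $\delta$ and $E(g',d')$ by at most $D\zeta$. Decrease $\bar\zeta$ so that $D\bar\zeta\le(1-q)R$.

Put $\zeta_n:=\|g_{n+1}-g_n\|/\|g_n\|$, $E_n:=E(g_n,d_n)$, and $G':=(1+s+R)G$. We show by induction that $\zeta_n\le\bar\zeta$. If this holds for all earlier indices, then $E_k\le R$ for $1\le k\le n$, and $\|d_k\|\le G'$ for $k\le n$.

Given $\varepsilon\in(0,r(\hat x)/3)$, choose $J\ge1$ with $\rho_J\le\varepsilon$, and set $\bar\lambda:=\varepsilon/(JG')$. Lemma 2.1(ii) gives $r(x_n)\le3\varepsilon$; for $n<J$, we use $x_0\in C$ here. Thus

$$\|x_{n+1}-x_n\|\le4\varepsilon,\qquad\|g_n\|\ge c\|x_n-\hat x\|\ge\frac c2\,(r(\hat x)-3\varepsilon).$$

For a sufficiently small $\varepsilon$, independent of $n$, this gives $\zeta_n\le\bar\zeta$ and completes the induction.

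If $\lambda_n\to0$, Lemma 2.1(iii) gives $x_{n+1}-x_n\to0$, so $\zeta_n\to0$. From $E_{n+1}\le qE_n+D\zeta_n$ for $n\ge1$, we get $E_n\to0$ and hence $\delta_n\to\delta^\star$. Now apply Lemma 3.2 below with $\sigma_n=s\lambda_n$, $\xi_n=-d_n/s$, $\bar g_n=g_n$, and $\theta_n=1$. □

Call $p>0$ *admissible* for a formula if, for every instance of Problem 3.1 with $\hat x\notin C$ and every $x_0\in C$, the step sizes $\mu/(n+1)^p$ give $x_n\to x^\star$ for all sufficiently small $\mu>0$.

**Corollary 3.1** *The only admissible exponent for FR is $p=2$. For PRP, DY, and HS in the tabulated ranges, the admissible exponents are exactly $0<p\le1$.*

*Proof* By Theorems 3.1–3.3, it remains to exclude $p>2$ for FR and $p>1$ for the other formulas. Use the problem in Theorem 3.2 with $x_0\in C\setminus\{x^\star\}$. For FR, (5) and $\hat x\notin\overline{T(H)}$ give $\|d_n\|=O(n+1)$, uniformly in $\mu$. For the other formulas, $\|d_n\|\le G'$ when $\mu$ is small. In both cases, Lemma 2.1(ii) gives $\sup_n\|x_n-x_0\|=O(\mu)$, so the iterates cannot approach $x^\star$ when $\mu$ is small. □

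### 3.3 Proof of Theorem 3.1

The iterates need not be feasible, and $T$ need not decrease $f$. We therefore first construct a feasible sequence that follows the iterates.

**Lemma 3.1** *Assume (A1) and (A2). For $n\ge m$, let $x_{n+1}=T(x_n-\sigma_n\xi_n)$, where $(\xi_n)$ is bounded, $0<\sigma_n\to0$, and $\sum_n\sigma_n=\infty$. Choose $z_m\in C$ and define*

$$z_{n+1}:=P_C\big(z_n-\sigma_n(\xi_n+z_n-x_n)\big).$$

*Then $\|x_n-z_n\|\to0$.*

*Proof* Both sequences are bounded. By Lemma 2.1(iii) and (A2), $\varepsilon_k':=\sup_{j\ge k}d(x_j,C)\to0$. For $S\in\{T,P_C\}$ and $y\in C$,

$$\|S(x-\sigma\xi)-y\|^2\le\|x-y\|^2-2\sigma\langle\xi,x-y\rangle+\sigma^2\|\xi\|^2. \tag{8}$$

Take $k<l$ with $h:=\sum_{j=k}^{l-1}\sigma_j\le1$. Put $u:=x_k-z_k$ and $\Xi:=\sum_{j=k}^{l-1}\sigma_j\xi_j$. By Lemma 2.1(ii) and the definition of $(z_n)$,

$$\|x_j-x_k\|+\|z_j-z_k\|=O(h+\varepsilon'_k)\qquad(k\le j\le l), \tag{9}$$

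with a constant independent of $k$ and $l$. Sum (8) along $(x_j)$ with $y=z_k$, and along $(z_j)$ with $y=P_C(x_l)$. By (9), the results are

$$\begin{aligned}
\|x_l-z_k\|^2&\le\|u\|^2-2\langle\Xi,u\rangle+O(h^2+\varepsilon'_k),\\
\|x_l-z_l\|^2&\le\|x_l-z_k\|^2+2\langle\Xi,u\rangle-2h\|u\|^2+O(h^2+\varepsilon'_k).
\end{aligned}$$

Therefore,

$$\|x_l-z_l\|^2\le(1-2h)\|x_k-z_k\|^2+O(h^2+\varepsilon'_k).$$

Fix $h_0\in(0,1/4)$ and divide a tail of $\mathbb N$ into consecutive blocks with $h\in[h_0,2h_0]$. The last inequality gives $\limsup\|x_n-z_n\|^2=O(h_0)$ along the endpoints of the blocks. By (9), the same bound holds along all indices. Let $h_0\downarrow0$. □

The next lemma adds a squared gradient-tracking error to the objective value. This device comes from the analysis of gradient averaging methods [5, 13].

**Lemma 3.2** *In the setting of Lemma 3.1, assume (A3). Suppose that $\xi_n-\bar g_n\to0$, where $\bar g_{n+1}=(1-\theta_n)\bar g_n+\theta_n\nabla f(x_{n+1})$ and $3L\sigma_n\le\theta_n\le1$ for all large $n$. Then $x_n\to x^\star$ strongly.*

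*Proof* After discarding finitely many terms, we may assume that the conditions on $\theta_n$ always hold and that $L\sigma_n\le1/10$. Define $q_{n+1}:=(1-\theta_n)q_n+\theta_n\nabla f(z_{n+1})$ from any initial value. Lemmas 3.1 and 2.2 give $q_n-\bar g_n\to0$. Put

$$e_n:=q_n-\nabla f(z_n),\qquad\Delta_n:=z_{n+1}-z_n,\qquad\varphi_n:=f(z_n)-f(x^\star)\ge0.$$

Then $(e_n)$ is bounded, and $p_n:=\xi_n+z_n-x_n$ equals $\nabla f(z_n)+\tilde e_n$, where $\tilde e_n-e_n\to0$.

We have $\|e_{n+1}\|\le(1-3L\sigma_n)\|e_n\|+L\|\Delta_n\|$. By convexity of the square,

$$\|e_{n+1}\|^2\le(1-3L\sigma_n)\|e_n\|^2+\frac{L}{3\sigma_n}\|\Delta_n\|^2. \tag{10}$$

The point $z_{n+1}$ minimizes $\langle p_n,z-z_n\rangle+\|z-z_n\|^2/(2\sigma_n)$ over $z\in C$. Compare it with $z_n+\frac{c\sigma_n}2(x^\star-z_n)\in C$. With $t:=\|z_n-x^\star\|$, strong convexity gives

$$\langle p_n,\Delta_n\rangle+\frac{\|\Delta_n\|^2}{2\sigma_n}
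\le\frac{c\sigma_n}2\Big(-\varphi_n-\frac c4t^2+\|\tilde e_n\|t\Big)
\le-\frac{c\sigma_n}2\varphi_n+\frac{\sigma_n}2\|\tilde e_n\|^2.$$

The descent lemma and Young's inequality give

$$\varphi_{n+1}\le\varphi_n+\langle p_n,\Delta_n\rangle+\sigma_n\|\tilde e_n\|^2+\Big(\frac1{4\sigma_n}+\frac L2\Big)\|\Delta_n\|^2.$$

Combining the last two inequalities yields

$$\varphi_{n+1}\le\Big(1-\frac{c\sigma_n}2\Big)\varphi_n+\frac{3\sigma_n}2\|e_n\|^2-\frac{\|\Delta_n\|^2}{5\sigma_n}+o(\sigma_n). \tag{11}$$

Let $V_n:=\varphi_n+\frac3{5L}\|e_n\|^2$. By (10), (11), and $c\le L$,

$$V_{n+1}\le V_n-\sigma_n\Big(\frac c2\varphi_n+\frac3{10}\|e_n\|^2\Big)+o(\sigma_n)\le\Big(1-\frac{c\sigma_n}2\Big)V_n+o(\sigma_n).$$

Lemma 2.2 gives $V_n\to0$. Since $\varphi_n\ge\frac c2\|z_n-x^\star\|^2$, Lemma 3.1 completes the proof. □

It remains to control the weights that the FR formula generates. Write $\gamma_n:=\|g_n\|$ and $W_n:=B_n/(n+1)$. For the sequences in (6), condition (4) gives

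$$\limsup_{n\to\infty}\frac{\sigma_n}{\theta_n}=\limsup_{n\to\infty}\lambda_nB_nB_{n+1}\le\nu\Big(\limsup_{n\to\infty}W_n\Big)^2. \tag{12}$$

*Proof of Theorem 3.1* (i) We have $\gamma:=\liminf_n\gamma_n>0$, so (5)–(7) hold for some $m$ and all $n\ge m$. The sequence $(W_n)_{n\ge m}$ lies between two positive constants. Hence $\sigma_n\to0$ and $\sum_n\sigma_n=\infty$. Lemma 2.1(iii) and (A2) give $d(x_n,C)\to0$. Moreover, $\liminf_nW_n\le1$, because

$$\limsup_{n\to\infty}\frac1{n+1}\sum_{k=m}^n\gamma_k^{-2}\le\gamma^{-2}.$$

Choose $n$ such that $W_n\le2$ and $2L\,d(x_k,C)\le\gamma_k/100$ for all $k\ge n$. We claim that

$$|\gamma_j-\gamma_n|\le\gamma_n/10\qquad(n\le j\le2n+1).$$

Suppose that this holds up to the index $j$. For $n\le i\le j$, we then have

$$W_i\le1.21\cdot\frac{2(n+1)+(i-n)/0.81}{i+1}\le2.42. \tag{13}$$

By (7), $\lambda_i\|d_i\|\le1.8\,\nu\gamma_n/(n+1)$ for these $i$. If $j\le2n$, Lemma 2.1(ii) gives

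$$|\gamma_{j+1}-\gamma_n|\le1.8L\nu\gamma_n+2L\,d(x_n,C)\le\gamma_n/10,$$

which proves the claim.

The first inequality in (13) now gives $W_{2n+1}\le1.21(1+1/1.62)<2$, so the argument can be repeated from $2n+1$. Hence $W_j\le2.42$ for all large $j$. By (12),

$$\limsup_{n\to\infty}\frac{\sigma_n}{\theta_n}\le\frac{2.42^2}{20L}<\frac1{3L},$$

and Lemma 3.2 applies with $\xi_n=\bar g_n$.

(ii) Choose $J\ge1$ with $\rho_J\le r(\hat x)/2$. Then $\|T^J(x)-\hat x\|\ge r(\hat x)/4$ for all $x\in H$. Put

$$b:=\min\Big\{\frac{r(\hat x)}4,\ \min_{0\le k<J}\|T^k(x_0)-\hat x\|\Big\}>0,\qquad\nu_0:=\frac{cb^2}{4JG^2}.$$

Suppose that $\lambda_k\|d_k\|\le b/(2J)$ for all $k<n$. Lemma 2.1(ii), applied over $\min\{k,J\}$ steps, gives $\|x_k-\hat x\|\ge b/2$ for all $k\le n$. Then (5) gives

$$\lambda_n\|d_n\|\le\frac{2\nu G^2}{cb}\le\frac b{2J}.$$

By induction, $\|x_n-\hat x\|\ge b/2$ for all $n$, and (i) applies.

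(iii) Put $t_n:=\|x_n-x^\star\|$. If some $t_n$ vanishes, the sequence remains at $x^\star$. Otherwise $m=0$, and $ct_n\le\gamma_n\le Lt_n$ gives $B_n\le(L/c)^2R_n$, where $R_n:=\sum_{k=0}^nt_n^2/t_k^2$.

We claim that $R_n\le2(n+1)$. This holds for $n=0$. If it holds for $n$, then (7) gives

$$t_{n+1}\le t_n+\lambda_n\|d_n\|\le\Big(1+\frac{\sqrt2\,\nu L^2}{c(n+1)}\Big)t_n\le\Big(1+\frac1{10(n+1)}\Big)t_n.$$

Hence $R_{n+1}=1+(t_{n+1}/t_n)^2R_n\le2(n+2)$, as claimed.

It follows that $W_n\le2(L/c)^2$. Thus $\sigma_n\to0$, and (12) gives $\limsup_n\sigma_n/\theta_n\le1/(5L)$. If $\sum_n\sigma_n=\infty$, apply Lemma 3.2. Otherwise, $t_{n+1}\le t_n+G\sigma_n$ shows that $(t_n)$ converges. A positive limit would contradict (i). □

**Remark 3.1** When $\hat x\notin C$, a restart removes the restriction on the initial point. Under (4), reset $d_n:=-g_n$ whenever $\|d_n\|>(n+1)^{3/2}$. Then $\lambda_nd_n\to0$, so $r(x_n)\to0$ and $\liminf_n\gamma_n>0$. By (5), the directions before resetting are $O(n)$, so only finitely many resets occur. The proof of (i) now gives $x_n\to x^\star$ for every $x_0\in H$.

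## 4 Examples

### 4.1 A planar problem: proof of Theorem 3.2

In the following problem, the constraint pushes the iterates along the feasible segment. The push repeatedly drops faster than the sum (5) can adjust.

*The objective function.* Near the origin, define

$$F(u,v):=\frac{u^2+v^2}2-v\sqrt{1+u-u^2}.$$

Its second-order Taylor polynomial is $F_2(u,v):=(u^2-uv+v^2)/2-v$, whose Hessian has eigenvalues $1/2$ and $3/2$. Let $\chi$ be a smooth, compactly supported function that equals 1 near the origin, and put

$$f:=F_2+\chi(\cdot/\varepsilon)(F-F_2).$$

The second term has a Hessian of norm $O(\varepsilon)$. For small $\varepsilon$, therefore, $f$ satisfies (A3) and has the same minimizer $\hat x=(2/3,4/3)$ as $F_2$. Also, $\nabla f(0)=(0,-1)$ and, near the origin,

$$\|\nabla f(u,v)\|^2=1+u+O(|v|). \tag{14}$$

*The mapping.* For $j\ge1$, let $h_j:=1/j!$. Let $(\psi_j)$ be positive and decreasing, with

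$$\psi_{j+1}/\psi_j\to0,\qquad\psi_j/h_j\to0. \tag{15}$$

For assertion (ii), take $\psi_j:=\exp(-j!)$. For the last assertion of the theorem, choose $k_j\ge1$ such that $n^2\alpha_n\ge j/h_j^2$ for $n\ge k_j$, and require in addition to (15) that $\psi_j\le j^{-1}\min_{1\le n\le k_j}n\alpha_n$.

Let $\Psi\colon\mathbb R\to\mathbb R$ be the convex function that vanishes on $(-\infty,0]$, has slope $\psi_j$ on $[h_{j+1},h_j]$, and has slope $\psi_1$ on $[1,\infty)$. Then

$$\Psi(h_j)=(1+o(1))\psi_jh_j,\qquad\Psi(h_{j+1})=o(\psi_jh_j). \tag{16}$$

Let $Q:=[-1/2,1/2]\times[0,1]$, with normal cone $\mathcal N_Q$, and define

$$A(u,v):=\{(-\Psi(v),(1+u)s)\colon s\in\partial\Psi(v)\}+\mathcal N_Q(u,v).$$

This is the operator associated with the continuous concave–convex function $(1+u)\Psi(v)$ on $Q$, so it is maximal monotone [12]. Its resolvent $N:=(I+A)^{-1}$ is firmly nonexpansive and has range in $Q$. The zeros of $A$ form the segment $C=[-1/2,1/2]\times\{0\}$. Hence $x^\star=0$, and assertion (i) holds.

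*Step 1: consequences of convergence.* Suppose that $x_n=(u_n,v_n)\to0$. Put $w_n:=\|g_n\|^2$, so that $w_n\to1$. By (5), for large $n$,

$$d_n=w_n(-a_n,b_n),\qquad\text{where } a_{n+1}-a_n\to0\ \text{ and }\ b_{n+1}-b_n\to1. \tag{17}$$

The point $y_n:=P_K(x_n+\lambda_nd_n)$ satisfies $y_n-x_{n+1}\in A(x_{n+1})$. For large $n$, its second coordinate is therefore at most

$$v_{n+1}+\tfrac32\max\partial\Psi(v_{n+1}),$$

which tends to zero. If $p\le1$, then (17) shows that this coordinate is positive and bounded away from zero, a contradiction.

From now on, let $1<p<2$, or put $p:=2$ in the case $\lambda_n=\mu\alpha_n$. Then $n\lambda_n\to0$, so $y_n=x_n+\lambda_nd_n$ for large $n$. This point has a positive second coordinate, so the preceding bound gives $v_{n+1}>0$. Thus $x_{n+1}$ lies in the interior of $Q$. With $\omega_n:=\lambda_nb_n$ and some $s_{n+1}\in\partial\Psi(v_{n+1})$, we obtain

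$$u_{n+1}-u_n=\Psi(v_{n+1})-\lambda_nw_na_n, \tag{18}$$

$$v_{n+1}-v_n=w_n\omega_n-(1+u_{n+1})s_{n+1}. \tag{19}$$

*Step 2: the time at which $\omega_n$ crosses $\psi_j$.* By (17), $\omega_n\sim n\lambda_n$ and $n\log(\omega_{n+1}/\omega_n)\to-\beta$, where $\beta:=p-1>0$. Thus a tail of $(\omega_n)$ decreases to zero. For large $j$, let $n_j$ be the first index in this tail with $\omega_{n_j}\le\psi_j$. Then $n_j\to\infty$ and

$$\psi_j=\omega_{n_j}(1+O(1/n_j))\sim n_j\lambda_{n_j}.$$

We claim that $n_j\psi_jh_j^2\to\infty$. If $p<2$, then $n_j\psi_j$ has the order of $\psi_j^{-(2-p)/(p-1)}$, which grows faster than $(j!)^2$. If $\lambda_n=\mu\alpha_n$, the choice of $\psi_j$ forces $n_j>k_j$ for large $j$. Then $n_j\psi_jh_j^2\sim\mu n_j^2\alpha_{n_j}h_j^2\ge\mu j$. This proves the claim.

Write $h:=h_j$, $\psi:=\psi_j$, and $\ell:=\lfloor hn_j\rfloor$. All limits below are taken as $j\to\infty$. We have

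$$\ell\psi h\to\infty. \tag{20}$$

Uniformly for $|n-n_j|$ at most a fixed multiple of $\ell$, we also have

$$\frac{\omega_n}\psi=1-\beta h\,\frac{n-n_j}\ell+o(h),\qquad\lambda_nw_n=(1+o(1))\frac\psi{n_j}. \tag{21}$$

Suppose that such an index $n$ satisfies

$$v_n\le2h\quad\text{and}\quad v_{n+1}\le h. \tag{22}$$

Since $a_n=o(n)$, equation (18) gives $|u_{n+1}-u_n|=o(\psi)=o(h)$. By (14), there is a constant $\Lambda$, depending only on $f$, such that $|w_n/(1+u_{n+1})-1|\le\Lambda h$ for large $j$.

Fix an integer $M\ge(\Lambda+2)/\beta$, and consider the two blocks of $2\ell$ integers

$$I^-:=[\,n_j-(M+2)\ell,\ n_j-M\ell\,),\qquad I^+:=[\,n_j+M\ell,\ n_j+(M+2)\ell\,).$$

For large $j$, whenever (22) holds, (21) gives

$$\frac{w_n\omega_n}{1+u_{n+1}}\ge\psi(1+h)\quad(n\in I^-),\qquad\frac{w_n\omega_n}{1+u_{n+1}}\le\psi(1-h)\quad(n\in I^+). \tag{23}$$

*Step 3: before the crossing.* Let $n\in I^-$ and $v_{n+1}<h$. Then $s_{n+1}\le\psi$, and (19) gives $v_n\le h+2\psi\le2h$. Hence (19) and (23) give $v_{n+1}-v_n\ge\psi h/2$. We have shown that

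$$v_{n+1}\ge\min\{h,\ v_n+\psi h/2\}\qquad(n\in I^-).$$

By (20), $v_{n+1}\ge h$ throughout the second half of $I^-$.

*Step 4: after the crossing.* Let $n\in I^+$ and $v_{n+1}>h_{j+1}$. There are three cases.

- If $v_{n+1}>h$, then $s_{n+1}\ge\psi_{j-1}$, and (19) gives $v_{n+1}-v_n\le2\psi-\psi_{j-1}/2$.
- If $v_{n+1}\le h$ and $v_n>2h$, then $v_{n+1}-v_n\le-h$.
- If (22) holds, then $s_{n+1}\ge\psi$, and (19) and (23) give $v_{n+1}-v_n\le-\psi h/2$.

By (15), it follows for large $j$ that

$$v_{n+1}\le\max\{h_{j+1},\ v_n-\psi h/2\}\qquad(n\in I^+).$$

Since $v_n\le1$, (20) gives $v_{n+1}\le h_{j+1}$ throughout the second half of $I^+$.

*Step 5: the contradiction.* Average (18) over the second half of either block. The left-hand side telescopes, and its average has absolute value at most $1/\ell=o(\psi h)$. By (16) and Steps 3 and 4, the average of $\lambda_nw_na_n$ is at least $(1-o(1))\psi h$ for $I^-$ and at most $o(\psi h)$ for $I^+$. By (21), there are $n^-\in I^-$ and $n^+\in I^+$ with

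$$a_{n^-}\ge(1-o(1))\ell,\qquad a_{n^+}\le o(\ell).$$

However, $0<n^+-n^-\le(2M+4)\ell$, so (17) gives $a_{n^+}-a_{n^-}=o(\ell)$. This contradiction proves the theorem. □

### 4.2 The hypotheses of Theorem 3.1

In both examples, $L=1$ and $\lambda_n:=\nu/(n+1)^2$, where $\nu\in(0,1/20]$ is arbitrary.

**Example 4.1** (Averagedness is needed) Let $T(u,v):=(-P_{[-1,1]}(u),0)$, $f(u,v):=(u^2+(v-1)^2)/2$, and $x_0:=(1/2,0)$. Then $T$ is nonexpansive, $C=\{0\}$, and $\hat x\notin\overline{T(H)}$.

Write $x_n=((-1)^nt_n,0)$ and $\phi(t):=t/(1+t^2)$. The function $\phi$ is 1-Lipschitz continuous, and $|\phi|\le1/2$. Using (5) and pairing consecutive terms, we get

$$|t_{n+1}-t_n|\le2\lambda_n\Big|\sum_{k=0}^n(-1)^k\phi(t_k)\Big|\le2\lambda_n\Big(\frac12+\sum_{k<n}|t_{k+1}-t_k|\Big).$$

Since $\sum_n\lambda_n\le1/8$, induction gives $\sum_k|t_{k+1}-t_k|\le1/4$. Thus $\|x_n\|\ge1/4$ for all $n$.

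**Example 4.2** (The iterates can accumulate at $\hat x$) On $\mathbb R$, let $f(x):=x^2/2$ and $T(y):=P_{[0,1]}(y+2)$. Then (A1)–(A3) hold, $x^\star=1$, and $\hat x=0$. Consider the equations

$$t_k=\frac{\nu}{12(2k+1)-\nu-4(k+1)^2t_{k+1}+4k^2t_k}\qquad(k\in\mathbb N).$$

On the compact convex set $\prod_k[0,1/(k+1)]\subset\mathbb R^{\mathbb N}$, the $k$th denominator is at least $7(k+1)$. The right-hand sides therefore define a continuous mapping of this set into itself. The Schauder–Tychonoff theorem gives a solution with $0<t_k\le1/(7(k+1))$.

Put $x_{2k}:=t_k$, $x_{2k+1}:=1$, and $S_n:=\sum_{k\le n}1/x_k$. The equations telescope to $\lambda_{2k+1}S_{2k+1}=3-t_{k+1}$. In particular, $\lambda_{2k}t_k^2S_{2k}\le12/49$. These two relations give $x_{n+1}=T(x_n-\lambda_nx_n^2S_n)$ for all $n$. By (5), $(x_n)$ is generated by the FR method, and it accumulates at both $0$ and $1$.

### 4.3 The experiments in [8]

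Theorem 3.2 does not exclude convergence on particular problems. For large step sizes, however, convergence requires an additional identity. Let $T=P_KNP_K$, where $K$ is the ball of radius $R$ about the origin, and suppose that $n\lambda_n\to\infty$. If the FR iterates converge strongly to a point $\bar x\ne\hat x$, then (5) gives $d_n/n\to-\nabla f(\bar x)$. Hence

$$\bar x=P_KN\Big(-R\,\frac{\nabla f(\bar x)}{\|\nabla f(\bar x)\|}\Big).$$

The solution of the test problem in [8, Subsection 4.1] happens to satisfy this identity. There, $x^\star=\nabla f(x^\star)=(1,0,\dots,0)$ and $N(-Rx^\star)=x^\star$. In addition, the step sizes in both experiments of [8] satisfy $n\lambda_n\le10^{-2}$ for $n\le10^4$, so runs of that length need not reveal the effect of $n\lambda_n\to\infty$.

## 5 Conclusion and Future Work

For averaged, boundedly regular mappings with bounded range, $p=2$ is the only admissible step-size exponent for the FR method. The PRP, DY, and HS methods, in the ranges of Theorem 3.3, admit exactly the usual exponents $0<p\le1$. Thus no power-law schedule is admissible both for FR and for one of the other three.

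Several questions remain. We have not decided whether bounded regularity can be removed in infinite dimensions, and we have not optimized the constant $1/20$ in (4). The counterexample uses the resolvent of a saddle operator, so more exponents might work for projections or proximal mappings. Finally, Theorem 3.3 does not cover PRP with $\kappa\ge1$, DY with $\eta=0$, or HS with $\eta\le2\kappa$. The last range includes the choice $\eta=\kappa$ tested in [8].
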